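# A Near-Convexity Criterion for Subexponential Branch and Bound in Box-Constrained Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proofs of lower bounds for a quadratic function on an $n$-dimensional box. These proofs cover the box, or only its vertices, by arbitrary convex sets, and treat each set by a semidefinite relaxation built from all linear inequalities valid on it. For the relaxation of degree two (SDP-RLT), $e^{o(n)}$ sets suffice at every fixed normalized accuracy if and only if a measure of nonconvexity, the normalized trace of a convexifying matrix, tends to zero at every such accuracy. In that case an explicit eigenvector branching rule needs only $e^{o(n)}$ nodes. For Gaussian Hessians, with probability tending to one, no subexponential proof of degree two improves the eigenvalue bound by a constant factor. For degree $d$ we construct sparse concave problems where, at a fixed accuracy, the logarithm of the least number of sets is $ne^{-\Theta(d)}+O(\log n)$. Relaxations that also use nonlinear equations such as $x_i^2=1$ are not covered.

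**Key words.** Global optimization, quadratic program, branch and bound, cutting plane, semidefinite relaxation, measure of nonconvexity.

## 1. Introduction

We consider the bound constrained problem

$$\begin{aligned}&\text{global min}\quad h(x):=\gamma+c^Tx+\tfrac12x^THx\\&\text{subject to}\quad x\in C:=[-1,1]^n,\end{aligned}\tag{1}$$

with symmetric $H$ and nonconstant $h$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Euclidean, spectral and trace norms,$$\omega:=\|H\|+|c|/\sqrt n ,$$

and $h^*$ for the minimum. Errors are measured in units of $\omega n$, which bounds $|h-\gamma|$ on $C$.

Neumaier [15] showed that a strong local minimizer is global when a matrix that convexifies the problem there has a small weighted trace. When the test fails it yields a cut, and he proposed to combine such cuts with branch and bound. We ask what the best possible method of this kind can achieve.

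For a convex set $K$ and $d\ge2$, let $T_d(K)$ be the convex cone generated by the polynomials

$$q^2\ell_1\cdots\ell_r\qquad(r\ge0,\ \ 2\deg q+r\le d),$$

where $q$ is a polynomial and the $\ell_i$ are any affine functions nonnegative on $K$. A *$d$-certificate of size $N$* for the bound $\beta$ consists of convex sets $K_1,\dots,K_N$ which cover the vertices of $C$ and satisfy

$$h-\beta\in T_d(K_j)\qquad(j=1,\dots,N).\tag{2}$$

A proof that $h\ge\beta$ must in general cover all of $C$. Asking only for the vertices makes our lower bounds on $N$ stronger.

For a polytope $K$, the cone $T_2(K)$ is dual to the SDP-RLT relaxation [1]. It justifies Neumaier's cut (see Remark 1) and the doubly nonnegative cuts of [17, 18]. Higher degrees include the triangle inequalities and the Sherali–Adams and Lasserre relaxations formed from linear constraints. Thus (2) describes any method that uses these bounds, branches on arbitrary hyperplanes or integer disjunctions in $x$, and cuts off regions certified by these bounds. Each leaf and each removed region is one $K_j$. The sets may overlap and may have any number of facets.

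Our measure of nonconvexity is

$$\nu(\beta):=\frac1{\omega n}\,\sup_{a\in C}\,\inf\bigl\{\operatorname{tr}G\ \big|\ G\succeq0,\ \ h+(x-a)^TG(x-a)-\beta\in T_2(C)\bigr\}.\tag{3}$$

The inner problem is a semidefinite program. If $H$ has $r$ negative eigenvalues, taking for $G$ half the negative part of $H$ gives $\nu(h^*)\le r/(2n)$. But $\nu$ may be much smaller: it vanishes for $h=-|x|^2$ and $\beta=h^*$.

We prove that near convexity in the sense of (3) is both sufficient and necessary for approximate 2-certificates of subexponential size (Theorem 5 and Corollary 6). For every degree $d$, a certificate of size at most $e^{\delta n}$, with $\delta$ small, can be replaced with little loss by a single relaxation on a neighbourhood of constant radius of any point (Theorem 4). This gives exponential lower bounds for every fixed $d$, with the correct type of dependence on $d$ (Theorem 9).

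Branching on negative eigendirections goes back to the methods in Pardalos & Rosen [16] and Vavasis [21]. Our branching rule is also related to subspace enumeration [2] and global correlation rounding [4]. Lower bounds are known for branching on variables with lift-and-project cuts [6], for general integer disjunctions with linear programming bounds [5, 7, 10], and for tree-like derivations with low-degree inequalities [11]. For Gaussian Hessians, relaxations without branching fail to improve the eigenvalue bound [8, 14], and Bandeira *et al.* [3] give evidence that all subexponential algorithms fail. We know of no earlier exponential lower bound that allows arbitrary convex pieces together with semidefinite bounds, and of no earlier criterion of this kind for individual problems.

## 2. Auxiliary Results

The letter $\kappa$ denotes positive absolute constants, not always the same. For $a\in C$ and $t\ge1$ put

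$$Q(a,t):=\{x\in C\mid |x-a|\le t\}.$$

We use three elementary facts, where $z=x-a$.

(F1) If an affine map $\psi$ sends $K'$ into $K$ and $f\in T_d(K)$, then $f\circ\psi\in T_d(K')$.

(F2) For symmetric $A$,

$$x^TAx+n\|A\|\in T_2(C),\quad z^TAz+4n\|A\|\in T_2(C),\quad z^TAz+t^2\|A\|_*\in T_2(Q(a,t)).$$

This follows by factoring $1-x_l^2$, $4-z_l^2$ and $t^2-(u^Tz)^2$ for unit vectors $u$.

(F3) By convex duality, an affine function nonnegative on $Q(a,t)$ is a nonnegative combination of *box factors* $1\pm x_l$ and *ball factors* $1+u^Tz$ with $|u|\le1/t$.

We also use that a $j$-set has at most $(e/\theta)^{\theta j}\le e^{2\sqrt\theta j}$ subsets of size at most $\theta j$, for $0<\theta\le1$.

Two published theorems are needed. Let $\xi\in\{-1,1\}^n$ be distributed according to a product measure $\pi$. Talagrand's convex distance inequality [20, Theorem 4.1.1] implies, for every nonempty set $S$ of vertices,

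$$\mathbb E\exp\bigl(\operatorname{dist}(\xi,\operatorname{conv}S)^2/16\bigr)\le1/\pi(S).\tag{4}$$

The Yao–Yao theorem [22], in the form of Lehec [13], concerns a probability measure on $\mathbb R^r$ that vanishes on hyperplanes. It provides a center and a partition into $2^r$ regions of equal measure such that every closed half-space containing the center contains one of the regions.

In the rest of this section,

$$a\in C,\qquad0<\varepsilon\le\tfrac12,\qquad\mathbb E\xi=\bar a:=(1-\varepsilon)a,\qquad\pi(S)\ge e^{-k},\qquad k\ge1 .$$

The variances $\sigma_l^2$ of the $\xi_l$ then lie in $[\varepsilon,1]$. We write $\mathbb E_S$ for expectation conditioned on $S$, and $m:=\mathbb E_S\xi$.

**PROPOSITION 1.** *We have $|m-\bar a|^2\le2k$. There is a subspace $U$ of codimension at most $512k/\varepsilon^2$ such that $m+u\in\operatorname{conv}S$ whenever $u\in U$ and $|u|\le2^{-21}\varepsilon^5$.*

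*Proof.* With $v=m-\bar a$, the inequalities of Jensen and Hoeffding give

$$|v|^2\le\ln\mathbb E_Se^{v^T(\xi-\bar a)}\le k+|v|^2/2,$$

which is the first claim.

Put $j=\lfloor512k/\varepsilon^2\rfloor+1$, $\theta=(\varepsilon^2/512)^2$ and $R=2/\theta$. If $j>n$, take $U=\{0\}$. Otherwise fix $\tau>0$, and choose $w_1,\dots,w_j$ spanning a parallelepiped of maximal volume among all $j$-tuples in the unit ball of the norm

$$w\mapsto\mathbb E_S|w^T(\xi-m)|+\tau|w| .$$

Suppose that each $w_i$ has distance greater than $2R/\varepsilon$ from the span of the others. With conditional probability at least $1/2$ we have $\sum_i|w_i^T(\xi-m)|\le2j$, and then at most $\theta j$ terms exceed $R$. Hence there are an index set $J$ with $|J|\ge j/2$ and a set $S'\subseteq S$ with

$$\pi(S')\ge\exp(-2k-\varepsilon^2j/256),\qquad|w_i^T(x-m)|\le R\quad(i\in J,\ x\in S').$$

Let $P$ be the orthogonal projector onto the span of the $w_i$, $i\in J$. The dual basis $w_i^*$ of this span satisfies $|w_i^*|\le\varepsilon/(2R)$ and $Py=\sum_{i\in J}(w_i^Ty)w_i^*$.

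Let $\varphi$ be the point of $\operatorname{conv}S'$ nearest to $\xi$, and let $\zeta=\xi-\bar a$. Since $\mathbb E\zeta=0$,

$$\begin{aligned}\varepsilon|J|\le\mathbb E\,\zeta^TP\zeta&=\mathbb E\,\zeta^TP(\xi-\varphi)+\mathbb E\,\zeta^TP(\varphi-m)\\&\le\bigl(|J|\,\mathbb E|\xi-\varphi|^2\bigr)^{1/2}+\varepsilon|J|/2 .\end{aligned}$$

Together with (4) this gives

$$\varepsilon^2j/8\le\mathbb E|\xi-\varphi|^2\le32k+\varepsilon^2j/16,$$

contrary to the choice of $j$.

So some $w_i$ is within $2R/\varepsilon$ of the span of the others. By maximality of the volume, the same holds for every vector of the unit ball. Letting $\tau\to0$ along a sequence for which these spans converge, we get a subspace $W$ of dimension $j-1$ such that, for all $w$,

$$\operatorname{dist}(w,W)\le\frac{2R}\varepsilon\,\mathbb E_S|w^T(\xi-m)|\le\frac{4R}\varepsilon\max_{x\in S}w^T(x-m).$$

The last step uses $\mathbb E_S(\xi-m)=0$. If $u\in U:=W^\perp$ and $|u|\le\varepsilon/(4R)=2^{-21}\varepsilon^5$, it follows that $w^Tu\le\max_{x\in S}w^T(x-m)$ for all $w$. Hence $m+u\in\operatorname{conv}S$. □

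**PROPOSITION 2.** *If $U$ is a subspace of codimension $r$, some translate of $U$ meets $\operatorname{conv}S$ in a nonempty set $K_0$ with*

$$\mathbb E\operatorname{dist}(\xi,K_0)^2\le16(k+2r).$$

*Proof.* For $r=0$ use (4). Otherwise let $Z$ be the orthogonal projector onto $U^\perp$. Convolve the conditional law of $Z\xi$ given $S$ with the uniform measure on a ball of radius $\tau$ in $U^\perp$, and apply the Yao–Yao theorem. The center $z_\tau$ lies in the convex hull of the support.

Let $S_\alpha$ consist of the $x\in S$ for which $Zx$ is within $\tau$ of the $\alpha$-th region. Then $\pi(S_\alpha)\ge2^{-r}e^{-k}$. Along a suitable sequence $\tau\to0$, the sets $S_\alpha$ are constant and $z_\tau$ converges to some $z_0$. Therefore, for every $w\in U^\perp$ there is an $\alpha$ with $w^T(Zx-z_0)\ge0$ on $S_\alpha$.

Let $p_\alpha$ be the point of $\operatorname{conv}S_\alpha$ nearest to $\xi$. By the preceding property, $z_0$ cannot be strictly separated from the points $Zp_\alpha$. So some convex combination of the $p_\alpha$ lies in $K_0:=\{x\in\operatorname{conv}S\mid Zx=z_0\}$, and

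$$\operatorname{dist}(\xi,K_0)\le\max_\alpha|\xi-p_\alpha| .$$

Summing (4) over $\alpha$ gives $\mathbb E\exp(\operatorname{dist}(\xi,K_0)^2/16)\le4^re^k$. Now apply Jensen's inequality. □

The next result says that $\operatorname{conv}S$ contains an almost undistorted copy of $Q(a,t)$. For the convex hull of *random* vertices, inclusions of a multiple of $Q(0,t)$ are known [9]. Here $S$ is arbitrary, and its convex hull may have no interior.

**PROPOSITION 3.** *Let $t\ge1$ and $s=k\exp(\kappa t^2/\varepsilon)$. There are a vector $p$ and a matrix $M$ with*

$$\|M\|\le1,\qquad\operatorname{rank}(I-M)\le s,\qquad|p-\bar a|^2\le s,$$

*such that*

$$p+(1-\varepsilon)^2M(x-a)\in\operatorname{conv}S\qquad\text{for all }x\in Q(a,t).\tag{5}$$

*Proof.* Take $U$, of codimension $r_1$, from Proposition 1, and $K_0$ from Proposition 2. Let $\varphi$ be the point of $K_0$ nearest to $\xi$. Put $m_0=\mathbb E\varphi$ and $\Delta=16(k+2r_1)$, so that $|m_0-\bar a|^2\le\mathbb E|\xi-\varphi|^2\le\Delta$.

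STEP 1. Call $v\in U$ *admissible* if $|v|\le t$ and $\bar a+v\in C$. For such $v$, the function

$$\rho_v:=\prod_l\bigl(1+v_l(\xi_l-\bar a_l)/\sigma_l^2\bigr)$$

is the density with respect to $\pi$ of the product measure with mean $\bar a+v$. Thus

$$K_0\ni\mathbb E[\rho_v\varphi]=m_0+v-e(v),\qquad e(v):=\mathbb E[(\rho_v-1)(\xi-\varphi)].\tag{6}$$

Since $m_0\in K_0$ and $v\in U$, we have $e(v)\in U$.

Let $v_1,\dots,v_j$ be admissible and pairwise orthogonal. Expand $\rho_{v_i}$ in the orthonormal products of the functions $(\xi_l-\bar a_l)/\sigma_l$. For real $\lambda_i$ this gives

$$\mathbb E\Bigl(\sum_i\lambda_i(\rho_{v_i}-1)\Bigr)^2\le\sum_{q\ge1}\frac{\varepsilon^{-q}}{q!}\Bigl|\sum_i\lambda_iv_i^{\otimes q}\Bigr|^2\le e^{t^2/\varepsilon}\sum_i\lambda_i^2 .$$

The dual inequality, applied to each coordinate of $\xi-\varphi$, yields $\sum_i|e(v_i)|^2\le e^{t^2/\varepsilon}\Delta$.

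Put $\delta=2^{-21}\varepsilon^6$. Choose a maximal orthogonal family of admissible vectors with $|e(v_i)|>\delta$, and let $U'$ be its orthogonal complement in $U$. The codimension of $U'$ is

$$r\le r_1+e^{t^2/\varepsilon}\Delta/\delta^2,$$

and $|e(v)|\le\delta$ for all admissible $v\in U'$. For these $v$, Proposition 1 shows that $m+\frac{1-\varepsilon}\varepsilon e(v)\in\operatorname{conv}S$. Combining this point and (6) with weights $\varepsilon$ and $1-\varepsilon$ cancels $e(v)$:

$$p+(1-\varepsilon)v\in\operatorname{conv}S,\qquad p:=(1-\varepsilon)m_0+\varepsilon m .\tag{7}$$

Note that $|p-\bar a|^2\le\Delta$.

STEP 2. We now map $Q(a,t)-a$ into $U'$ without leaving the box. Let $W$ be an $r\times n$ matrix with orthonormal rows and kernel $U'$, and put $\tau=(\varepsilon/2t)^2$. For $J\subseteq\{1,\dots,n\}$ let $D_J$ be the diagonal projector that annihilates the coordinates in $J$. Choose $J$ to minimize

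$$\ln\det(\tau I+WD_JW^T)+\tau|J| .$$

Comparison with $J=\emptyset$ gives $|J|\le r\tau^{-1}\ln(1+\tau^{-1})$. Put

$$D=D_J,\qquad F=WD,\qquad\Gamma=F^T(\tau I+FF^T)^{-1}F,\qquad M=(I-W^TW)(D-\Gamma).$$

Then $0\preceq\Gamma\preceq D$, so $\|M\|\le1$. Moreover $\operatorname{rank}(I-M)\le|J|+2r$, and the range of $M$ lies in $U'$.

Adding an index $l\notin J$ to $J$ multiplies the determinant by $1-\Gamma_{ll}$. By minimality, $\Gamma_{ll}\le\tau$ for all $l$. Since $\Gamma^2\preceq\Gamma$, each row of $\Gamma$ has norm at most $\sqrt\tau$. Also

$$\|W(D-\Gamma)\|=\|\tau(\tau I+FF^T)^{-1}F\|\le\sqrt\tau/2 .$$

Hence $|(M-D)z|_\infty\le\frac32t\sqrt\tau\le\varepsilon$ for $|z|\le t$.

If $x\in Q(a,t)$ and $z=x-a$, then $a+Dz\in C$. So $v=(1-\varepsilon)Mz$ is an admissible vector in $U'$, and (7) gives (5). Finally, $\Delta$ and $|J|+2r$ are at most $k\,e^{t^2/\varepsilon}(t/\varepsilon)^{O(1)}$, hence at most $s$ for a suitable $\kappa$. □

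## 3. Main Results

**THEOREM 4.** *Let $d\ge2$, $t\ge1$ and $0<\varepsilon\le1/2$. Suppose that $\beta$ has a $d$-certificate of size $N$ with*

$$1+\ln N\le n\exp(-\kappa t^2/\varepsilon).\tag{8}$$

*Then*

$$h-\beta+13\varepsilon\omega n\in T_d(Q(a,t))\qquad\text{for every }a\in C.\tag{9}$$

*Proof.* Fix $a$, and let $\pi$ be as in Section 2. The vertices in some $K_j$ form a set $S$ with $\pi(S)\ge1/N$. Apply Proposition 3 with $k=1+\ln N$. For sufficiently large $\kappa$ in (8), we have $st^2\le\varepsilon^2n$.

Let $z=x-a$ and $\psi(x)=p+(1-\varepsilon)^2Mz$. By (5) and (F1), $h\circ\psi-\beta\in T_d(Q(a,t))$. We write

$$h-h\circ\psi=h(a)-h(p)+b^Tz+\tfrac12z^TA_1z+\tfrac12z^TA_2z,$$

where

$$A_1=(1-(1-\varepsilon)^4)H,\qquad A_2=(1-\varepsilon)^4(H-M^THM).$$

On $C$ we have $|\nabla h|\le\omega\sqrt n$. Also $p\in C$ and $|a-p|\le2\varepsilon\sqrt n$. Hence

$$|h(a)-h(p)|\le2\varepsilon\omega n,\qquad t|b|\le2t\omega\sqrt n\le2\varepsilon\omega n .$$

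Next, $\|A_1\|\le4\varepsilon\omega$. The matrix $A_2$ has rank at most $2s$ and norm at most $2\omega$, so $\frac12t^2\|A_2\|_*\le\varepsilon\omega n$. By (F2),

$$h-h\circ\psi+(2+2+8+1)\varepsilon\omega n\in T_2(Q(a,t)).$$

Adding $h\circ\psi-\beta$ proves (9). □

The point of (9) is that a relaxation built from linear inequalities can remain weak on $Q(a,t)$, although this set is tiny. For $d=2$ its weakness is governed by (3).

**THEOREM 5.** *Let $0<\varepsilon,\eta\le1/2$.*

(i) *If $\nu(\beta)<\varepsilon\eta$, the branching rule described below covers all of $C$ by at most $(7/\sqrt\eta)^{5\eta n}$ polytopes, which form a 2-certificate for $\beta-7\varepsilon\omega n$.*

(ii) *If $\nu(\beta)\ge\eta$, every 2-certificate for $\beta+\varepsilon\omega n$ has a size $N$ with*

$$1+\ln N\ge n\exp\bigl(-\kappa\,\varepsilon^{-3}\eta^{-2}\bigr).$$

*Proof of* (i). Put $r=\lfloor\eta n\rfloor$. The rule works in rounds, starting with the polytope $C$ and the center $a=0$. A round with center $a$ and $z=x-a$ is as follows.

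1. Find a matrix $G$ feasible for the inner problem of (3) with $\operatorname{tr}G\le\varepsilon\eta\omega n$. Let $g_1\ge\dots\ge g_n$ be its eigenvalues, with orthonormal eigenvectors $w_i$.
2. For $j=1,\dots,r$, split the current polytope by the slabs $|w_j^Tz-k_j|\le\frac12$, $k_j\in\mathbb Z$, and discard empty parts.
3. As soon as $k_1^2+\dots+k_j^2>j/\eta$ in a part, start a new round there. Its center $a^+$ is the projection of $a+\sum_{i\le j}k_iw_i$ onto $C$.
4. A part that passes all $r$ splittings without this event is a leaf.

Consider a leaf $K$ and its last round. With $s_i=|k_i|+\frac12$ we have $s_i^2-(w_i^Tz)^2\in T_2(K)$, and $\sum_{i\le j}s_i^2\le3j/\eta$ for all $j\le r$. Summation by parts gives

$$\sum_{i\le r}g_is_i^2\le3\operatorname{tr}G/\eta .$$

The remaining eigenvalues are at most $\operatorname{tr}G/(\eta n)$. So (F2) yields $7\operatorname{tr}G/\eta-z^TGz\in T_2(K)$, and hence $h-\beta+7\varepsilon\omega n\in T_2(K)$.

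To count the leaves, let $x$ lie in a part where step 3 applies. Projection onto $C$ does not increase the distance to $x$, so

$$|x-a|^2-|x-a^+|^2\ge\sum_{i\le j}(k_i^2-|k_i|)\ge(1-\sqrt\eta)\sum_{i\le j}k_i^2\ge\frac14\sum_{i\le j}k_i^2 .$$

Initially $|x-a|^2\le n$. Along any branch, the rounds ended by step 3 therefore have $\sum k_i^2\le4n$ and at most $4\eta n$ splittings in total. In particular, the tree is finite. The last round adds at most $n$ and $\eta n$ to these totals.

After padding with zeros, each leaf is thus determined by a vector of $\lfloor5\eta n\rfloor$ integers whose squares sum to at most $5n$. The number of such vectors is at most

$$e^{5\eta n}\Bigl(\sum_{k\in\mathbb Z}e^{-\eta k^2}\Bigr)^{5\eta n}\le(7/\sqrt\eta)^{5\eta n}.$$

*Proof of* (ii). Put $\varepsilon_1=\varepsilon/15$ and $t=5/(\varepsilon_1\eta)$. It suffices to show that (8) fails for $\varepsilon_1$ and $t$, so suppose that it holds.

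Fix $a\in C$, and let $\bar a=(1-\varepsilon_1)a$, $z=x-\bar a$ and $\beta_1=\beta+2\varepsilon_1\omega n$. Theorem 4 and (F3) give

$$h-\beta_1=\Sigma+\sum_j\lambda_j(1+u_j^Tz)(1+v_j^Tz),\qquad\lambda_j\ge0 .\tag{10}$$

Here $\Sigma$ is a sum of squares of affine functions. Each factor is either a ball factor or a rescaled box factor, whose gradient has norm at most $1/\varepsilon_1$.

By (F2), $h-\gamma+\omega n\in T_2(C)$, so $\nu(\beta)>0$ forces $\beta>\gamma-\omega n$. Evaluating (10) at $\bar a$ now shows that $\sum_j\lambda_j\le2\omega n$.

Replace every ball factor in (10) by $1$. The result is a polynomial $R\in T_2(C)$, and

$$h-\beta_1=R+b^Tz+z^TBz,\qquad|b|\le\frac{4\omega n}t,\qquad\|B\|_*\le\frac{2\omega n}{\varepsilon_1t},$$

with symmetric $B$. Let $G$ be the negative part of $B$ plus $bb^T/(2|b|)$, the latter being omitted if $b=0$. Then

$$\operatorname{tr}G\le4\omega n/(\varepsilon_1t)=0.8\,\eta\omega n,$$

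and $b^Tz+z^T(B+G)z+|b|/2$ is a sum of squares. Since $|b|/2\le\varepsilon_1\omega n$,

$$h+z^TGz-\beta_1+\varepsilon_1\omega n\in T_2(C).$$

Substitute $(1-\varepsilon_1)x$ for $x$, which preserves $T_2(C)$ by (F1). Then add

$$h(x)-h((1-\varepsilon_1)x)+\varepsilon_1\omega n,$$

which lies in $T_2(C)$ by (F2). We obtain

$$h+(1-\varepsilon_1)^2(x-a)^TG(x-a)-\beta\in T_2(C).$$

As $a$ was arbitrary, $\nu(\beta)\le0.8\,\eta$, a contradiction. □

**COROLLARY 6.** *For any sequence of problems* (1) *with $n\to\infty$, the following are equivalent.*

(a) *For every $\varepsilon>0$, the bound $h^*-\varepsilon\omega n$ has 2-certificates of size $e^{o(n)}$.*

(b) *For every $\varepsilon>0$, we have $\nu(h^*-\varepsilon\omega n)\to0$.*

(c) *For every $\varepsilon>0$, the rule of Theorem 5, with suitable parameters, proves $h\ge h^*-\varepsilon\omega n$ on $C$ with $e^{o(n)}$ leaves.*

*Proof.* Theorem 5(ii) with $\beta=h^*-2\varepsilon\omega n$ shows that (a) implies (b). Theorem 5(i), with $\eta\to0$ sufficiently slowly, shows that (b) implies (c). Clearly (c) implies (a). □

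**COROLLARY 7.** *Let $\gamma=0$, $c=0$, $H_{ii}=0$, and let the $H_{ij}$ with $i<j$ be independent $N(0,1/n)$ variables. For every $\delta\in(0,1)$ there is a $\mu>0$ such that, with probability tending to one, $h^*\ge-0.84n$, but every 2-certificate for $-(1-\delta)n$ has size at least $e^{\mu n}$.*

The eigenvalue bound $-n\|H\|/2=-(1+o(1))n$ needs no branching at all, by (F2).

*Proof.* Since $h$ is multilinear, its minimum is attained at a vertex. There $h$ is a centered Gaussian of variance less than $n/2$. A union bound and $0.84^2>\ln2$ give the first claim.

Adding an independent $N(0,2/n)$ diagonal changes $H$ by $o(1)$ in norm and makes its law orthogonally invariant. The following statements hold with probability tending to one. We have $\omega\le3$. By the semicircle law, for some fixed $\theta>0$, the $\lceil\theta n\rceil$ smallest eigenvalues of the new matrix are at most $-2+\delta/2$. The projector $P$ onto their eigenspace is uniformly distributed, so $\max_lP_{ll}=(1+o(1))\theta$. Thus $X=P/\max_lP_{ll}$ satisfies

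$$0\preceq X\preceq(2/\theta)I,\qquad X_{ll}\le1,\qquad\tfrac12\operatorname{tr}HX\le-(1-\delta/3)n .$$

The linear functional on quadratics given by $1\mapsto1$, $x\mapsto0$, $xx^T\mapsto X$ is nonnegative on $T_2(C)$. Apply it to the constraint in (3) with $a=0$ and $\beta=-(1-2\delta/3)n$. This gives $\operatorname{tr}GX\ge\delta n/3$, hence $\nu(\beta)\ge\delta\theta/18$. Theorem 5(ii) with $\varepsilon=\delta/9$ finishes the proof. □

**EXAMPLE.** We now construct problems that are hard for higher degrees. Let $n_0$ be large and $g=\lfloor\frac18\ln n_0\rfloor$. Take a maximal 4-uniform hypergraph on $n_0$ points with degrees at most 320 and without cycles of length at most $g$, including length two.

At most $961^g=o(n_0)$ points lie within distance $g$ of a given point. So all but $o(n_0)$ points have degree 320, since otherwise an edge could be added. We keep exactly $m=40n_0$ edges.

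For a set $F$ of edges, let $\partial F$ be the set of points covered an odd number of times. If $1\le|F|\le g$, then $F$ is a forest and covers at least $3|F|+1$ points. Counting the points covered only once gives

$$|\partial F|\ge2|F|+2\qquad(1\le|F|\le g).\tag{11}$$

For $y\in\mathbb R^{n_0}$ write $y_A=\prod_{i\in A}y_i$, and let $y(e)\in\mathbb R^4$ be the subvector on the edge $e$. Choose signs $\sigma_e$ such that no $y\in\{-1,1\}^{n_0}$ satisfies more than $0.6m$ of the equations $y_e=\sigma_e$. Random signs do this with probability at least $1-2^{n_0}e^{-0.02m}>0$.

The matrices

$$O_e=(I-\tfrac12\mathbf 1\mathbf 1^T)\operatorname{Diag}(\sigma_e,1,1,1)$$

are orthogonal with entries $\pm\frac12$. For a sign vector $y$, the 1-norm of $O_ey(e)$ is 4 if $y_e=\sigma_e$ and 2 otherwise.

Let $x$ consist of $y$ and one vector $w_e\in\mathbb R^4$ for each edge, so that $n=161n_0$. Put

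$$f(x)=\sum_ew_e^TO_ey(e),\qquad h(x)=-f(x)+640\,(n-|x|^2).\tag{12}$$

The Hessian of $f$ has absolute row sums at most 640, and $|\partial_lf|\le640$ on $C$. Hence $H$ is negative definite, its rows have a bounded number of nonzero entries, and $\omega\le1920$. Every vertex is a local minimizer with $n$ nonzero Lagrange multipliers, so it is strong in the sense of [15]. Finally,

$$h^*=-\max_Cf\ge-3.2m .\tag{13}$$

The functional in the next proof is due to Grigoriev [12] and Schoenebeck [19]. What we add is its positivity on products of ball factors.

**PROPOSITION 8.** *For the problem* (12)*, let $2\le d\le g/6$ and $t=864\sqrt d$. If $h-\beta\in T_d(Q(0,t))$, then $\beta\le-4m$.*

*Proof.* Put $D=3d$, so that $2D\le g$. Define a linear functional $L$ on polynomials in $y$ as follows. Reduce modulo $y_i^2=1$. Set $L(y_A)=\prod_{e\in F}\sigma_e$ if $A=\partial F$ with $|F|\le D$, and $L(y_A)=0$ otherwise. By (11), $F$ is unique. Also by (11),

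$$L((y_e-\sigma_e)p)=0\qquad(\deg p\le2D-4).\tag{14}$$

STEP 1. Call sets $A,B$ of size at most $D$ equivalent if $A\triangle B=\partial F$ with $|F|\le D$. This relation is transitive by (11). The *height* of a class is the least size of its members, and members of that size are called *minimal*.

For the bilinear form $L(pp')$, monomials in the same class agree up to sign and null vectors, and representatives of different classes are orthonormal. So $\|p\|^2:=L(p^2)$ defines a seminorm on polynomials of degree at most $D$.

We claim that the minimal members of a class cover at most $3D$ points. Start with a member $A$, and repeatedly adjoin the points of an unused edge that has at least two points in the current set. After $j$ steps, $1\le j\le g$, the set has at most $|A|+2j$ and at least $3j+1$ points. So the process stops with a set $\bar A$ of at most $3D$ points. Every edge lies inside $\bar A$ or meets it in at most one point.

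Let $B=A\triangle\partial F$ be minimal, and let $F_1$ consist of the edges of $F$ not inside $\bar A$. Then

$$B':=A\triangle\partial(F\setminus F_1)\subseteq\bar A,\qquad B=B'\triangle\partial F_1 .$$

At most $|F_1|$ points of $\partial F_1$ lie in $\bar A$. If $F_1\ne\emptyset$, then (11) gives $|B|>|B'|$, contradicting minimality. Hence $B\subseteq\bar A$, which proves the claim.

STEP 2. We show that, for $u\in\mathbb R^{n_0}$,

$$\|(u^Ty)p\|\le6\sqrt d\,|u|\,\|p\|\qquad(\deg p<D).\tag{15}$$

Multiplication by $y_i$ maps the classes $\alpha$ of height less than $D$ injectively to classes $\alpha+i$. Since $|\partial F|$ is always even, it changes the height by exactly one. The point $i$ belongs to a minimal member of the higher of the two classes.

In orthonormal coordinates, for $\deg p'\le D$,

$$|L((u^Ty)pp')|\le\sum_{\alpha,i}|u_i|\,|p_\alpha|\,|p'_{\alpha+i}| .$$

Split the sum according to which class is higher. By Step 1, each class is the higher one for at most $3D$ indices $i$. So Cauchy–Schwarz bounds each part by $\sqrt{3D}\,|u|\,\|p\|\,\|p'\|$, and (15) follows.

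STEP 3. Extend $L$ to polynomials in $x$ by substituting $w_e=O_ey(e)$. Modulo $y_i^2=1$, each $x_l^2-1$ then vanishes or is a quadratic multiple of some $y_e-\sigma_e$. Indeed,

$$\tfrac14(y_1-y_2-y_3-y_4)^2-1\equiv\tfrac12(y_1y_2y_3y_4-1)\,y_1(y_2+y_3+y_4).$$

Thus $L(1)=1$ and $L(h)=-4m$, and it remains to prove that $L\ge0$ on $T_d(Q(0,t))$.

By (F3) we need only consider products of a square with box and ball factors. By (14), each box factor $1\pm x_l$ may be replaced by $\frac12(1\pm x_l)^2$. The substitution $y\mapsto x$ has norm at most $\sqrt{321}<18$. So each ball factor becomes $1+U_i$, where $U_i$ is linear in $y$ and, by (15) and the choice of $t$,

$$\|U_ip\|\le\|p\|/8\qquad(\deg p<D).$$

Padding with $U_i=0$, we must show that

$$L(q^2\Pi)\ge0,\qquad\Pi:=\prod_{i=1}^d(1+U_i),\qquad\deg q\le d .$$

Regard the $U_i$ as formal variables. For a polynomial $P$ in them, let $[P]_\theta$ be the sum of the absolute values of its coefficients, those of degree $j$ weighted by $\theta^j$. This norm is submultiplicative, and $\|Pp\|\le[P]_{1/8}\|p\|$ if $\deg P+\deg p\le D$.

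Let $\Phi$ and $\Psi$ be the Taylor polynomials of total degree $d$ of $\Pi^{1/2}$ and $\Pi^{-1/2}$. Comparison with $(1-\theta)^{-d/2}$ shows that $[\Phi]_{1/2},[\Psi]_{1/2}\le2^{d/2}$. The polynomials $\Phi^2-\Pi$ and $\Psi\Phi-1$ consist of the terms of degree greater than $d$ in $\Phi^2$ and $\Psi\Phi$. Hence

$$[\Phi^2-\Pi]_{1/8},\ [\Psi\Phi-1]_{1/8}\le4^{-d-1}2^d=2^{-d}/4 .$$

It follows that $\frac34\|q\|\le\|\Psi\Phi q\|\le2^{d/2}\|\Phi q\|$, and therefore

$$L(q^2\Pi)\ge\|\Phi q\|^2-2^{-d}\|q\|^2/4\ge2^{-d}\bigl(\tfrac9{16}-\tfrac14\bigr)\|q\|^2\ge0.\qquad\square$$

**THEOREM 9.** *For the problem* (12)*, let $N_d$ be the least size of a $d$-certificate for $h^*-n/10$. If $n$ is sufficiently large, then for all $d\ge2$,*

$$ne^{-\kappa d}-1\ \le\ \ln N_d\ \le\ ne^{-d/\kappa}+\ln(n+1)+1 .$$

*Proof.* For $d>g/6$ the lower bound is trivial if $\kappa$ is large. For $d\le g/6$, take $t=864\sqrt d$ and $\varepsilon=0.09/(13\cdot1920)$. If (8) held, Theorem 4, Proposition 8 and (13) would give

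$$-3.2m-0.19n\le-4m .$$

This is false, because $0.8m=32n/161>0.19n$. So (8) fails, which is the lower bound.

For the upper bound put $j=\min(\lfloor(d-1)/8\rfloor,\lfloor\sqrt n\rfloor)$. If $j<4000$, use the $2^n$ single vertices and take $\kappa$ large. Otherwise partition the edges into groups of size $j$ and one smaller leftover group.

For a group $E$, let $f_E$ be the corresponding part of $f$. It involves at most $8j$ variables. Let $n_{El}$ count the edges of $E$ whose term contains $x_l$; changing the sign of $x_l$ at a vertex changes $f_E$ by at most $4n_{El}$.

Suppose that $f_E\le b_E$ on a set $S$ of vertices. For every sign pattern $s$ of the variables of $f_E$, the affine function

$$\ell_s(x)=b_E-f_E(s)+2\sum_ln_{El}(1-s_lx_l)$$

is then nonnegative on $\operatorname{conv}S$. With $\chi_s=\prod_l\frac12(1+s_lx_l)$, multilinear interpolation gives

$$\sum_s\chi_s\ell_s=b_E-f_E+2\sum_ln_{El}(1-x_l^2).$$

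Since $2\sum_En_{El}\le640$, summation over the groups yields

$$h+\sum_Eb_E\in T_d(\operatorname{conv}S).\tag{16}$$

Now choose the partition at random, and fix a vertex $x$. Call a full group *exceptional* if $f_E(x)>j(|h^*|/m+1/5)$. Each term of $f$ lies in $[-4,4]$, and $f(x)\le|h^*|$. By Hoeffding's inequality for sampling without replacement, a given group is exceptional with probability at most $\theta:=e^{-j/800}$. So with probability at least $1/2$, at most a fraction $2\theta$ of the full groups is exceptional. Consequently there are $n+1$ partitions such that every vertex has this property for one of them.

For each of these partitions and each choice of at most a fraction $2\theta$ of its full groups, define one piece. Put $b_E=4j$ for the chosen groups and the leftover group, and $b_E=j(|h^*|/m+1/5)$ for the others. Let $S$ be the set of vertices satisfying all inequalities $f_E\le b_E$. These sets cover the vertices, and

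$$\sum_Eb_E\le|h^*|+m/5+8\theta m+4j\le-h^*+n/10 .$$

By (16) their convex hulls form the required certificate. Their number is at most $(n+1)\exp(n\sqrt\theta)$, which gives the upper bound. □

**REMARKS.** 1. In the notation of [15], put $\delta=\tilde x-x$ and $G'=\Sigma^{-1}G\Sigma^{-1}$. The proof of the optimality criterion there amounts to the identity

$$h(\tilde x)-h(x)=\tfrac12\delta^TH_0\delta+(e^Tz)(1-\tfrac12v^Tz)+\tfrac14\sum_{i,j}(G'_{ii}+G'_{jj}-2G'_{ij})z_iz_j .$$

The right-hand side lies in $T_2$ of the region removed by the cut. So the lower bounds apply to any combination of these cuts with branching, for every choice of minimizers and convexifying matrices.

2. In (12) every vertex is a strong local minimizer. Theorem 9 therefore remains valid for methods that may discard, free of charge, all points that are not strong local minimizers.

3. The cover giving the upper bound in Theorem 9 is obtained probabilistically and uses the value $h^*$. It is not a branching tree. It shows that no lower bound for general convex covers of this problem can have a better type of dependence on $d$.

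## 4. Discussion

For box-constrained problems and SDP-RLT bounds, Corollary 6 settles when approximate global optimality has a subexponential proof by convex pieces. The problem must be nearly convex in the sense of (3). If it is, one semidefinite program per round shows where to branch. At this scale, no other choice of cuts or subdivisions can do better.

The results have three limitations. First, they are asymptotic, with very poor constants, and the two bounds of Theorem 5 are far apart. It is open whether $\ln N$ is determined by $n\nu$ up to logarithmic factors at fixed accuracy.

Second, the criterion is proved only for boxes. The exponential lower bounds apply to quadratic programming over polytopes as a class, but we have no criterion for an individual polytope.

Third, the pieces are convex in the original variables and enter the relaxation only through linear inequalities. We do not treat branching on products $x_ix_j$, decomposition, symmetry reduction, or relaxations that multiply the equations $x_i^2=1$ or the complementarity conditions by arbitrary polynomials. For the equations $x_i^2=1$, the present approach would need a version of Proposition 3 that reaches the faces of the box exactly.
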